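\documentclass[reqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\faces}{\mathcal F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\newcommand{\Hz}{\mathsf H}
\newcommand{\Rz}{\mathsf P}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lp}{\lessapprox}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\osc}[1]{[\![#1]\!]}

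\begin{document}

\title[The rate of homogeneous multigrid in the polynomial degree]{Homogeneous multigrid for hybrid discretizations: the rate of contraction in the polynomial degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65N55, 65F10, 65N30}

\begin{abstract}
We prove that the contraction number of a homogeneous multigrid V-cycle decays algebraically in the polynomial degree $p$, uniformly in the number of levels, with an exponent set by elliptic regularity. We consider the Poisson problem on nested, quasi-uniform simplicial meshes in two and three dimensions. Every level carries the RT-H method, the BDM-H method, the LDG-H method with penalty $O(1/h)$, or the hybrid high-order method with full gradient reconstruction. The smoother is a colored Gauss--Seidel sweep over the stars of the coarse vertices. As $p\to\infty$, one sweep gives the contraction number $O(p^{-1+\eps})$ on every Lipschitz polytope. Ten sweeps give $O(p^{-4\alpha+\eps})$ if the domain and the stars have $H^{1+\alpha}$ regularity, $\alpha<1$. Two-level RT-H examples with a re-entrant corner show that no fixed number of sweeps improves the exponent $4\alpha$ in general.
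\\[1ex] \noindent\textsc{Keywords.} Homogeneous multigrid, skeleton methods, hybrid high-order methods, $p$-version, patch smoothers.
\end{abstract}

\maketitle

% ======================================================================
\section{Introduction}
% ======================================================================

This paper concerns fast solvers for hybrid discretizations of elliptic equations at high polynomial degree. We determine how much a multigrid method gains from keeping the high-order discretization on its coarse levels.

Hybrid methods have unknowns in the cells and on the faces of a mesh. Examples are the hybridized Raviart--Thomas (RT-H) and Brezzi--Douglas--Marini (BDM-H) methods, hybridizable discontinuous Galerkin methods such as LDG-H \cite{CGL09}, and hybrid high-order (HHO) methods \cite{DD20}. After static condensation, one has to solve for a polynomial of degree $p$ on each face.

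Early multigrid solvers for the condensed system pass to conforming linear elements \cite{CDGT14}. \emph{Homogeneous} multigrid uses the hybrid method, with the same degree, on all levels \cite{DHM21,LRK22a,LRK22b}. The coarse bilinear forms are then not inherited from the fine one, and the analysis relies on the theory of \cite{BPX91,DGTZ07}; see also \cite{Bre04}. Di Pietro, Dong, Kanschat, Matalon and Rupp \cite{DDKMR25} gave a framework that contains all the methods above. They obtain a uniformly convergent V-cycle under full elliptic regularity and with enough smoothing. Under $H^{1+\alpha}$ regularity, $\alpha>\frac12$, they show that the variable V-cycle is a uniform preconditioner. Badia and Manyer \cite{BM26} treat agglomerated polytopal meshes under full regularity. In these results $p$ is fixed, so they do not say what the high degree of the coarse levels is good for. In the experiments of \cite{DDKMR25}, a higher-order injection operator speeds up the solver on the square but hardly does so on the L-shaped domain. The authors suggest regularity as the reason.

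Most degree-explicit theory aims to show that convergence does not deteriorate with $p$. For conforming elements, vertex-patch methods achieve this \cite{Pav94,SMPZ08,IMPS24}. For hybrid methods, polylogarithmic bounds are given in \cite{SL13}. Computations with conforming elements on Cartesian meshes indicate more: with multiplicative vertex-patch smoothers, the iteration counts fall as $p$ grows \cite{CGKS24}.

We prove that the homogeneous V-cycle with $n$ patch sweeps before and after the coarse correction has, for large $p$, a contraction number of at most
\[
 C_\eps\,p^{-\gamma+\eps},\qquad \gamma=\min\{\lceil n/3\rceil,\,4\alpha\},
\]
uniformly in the number of levels (Theorem~\ref{TH:main}). Here $\alpha<1$ is the regularity index of the domain and of the vertex stars, and every $\alpha<\frac12$ is available without any hypothesis. We also give two-level examples with a re-entrant corner of angle $\pi/\alpha_*$ in which the contraction number is at least $c\,p^{-4\alpha_*}$ (Theorem~\ref{TH:lower}). For $n\ge10$ the two bounds match up to $p^\eps$. The contraction number then behaves like the square of the $p$-version approximation error of the corner singularity. On the L-shaped domain this is $p^{-8/3}$. Regularity thus does limit the benefit of high order. The obstruction in our examples is the difference between the rediscretized energies of two levels.

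The proof has three parts. First, we construct a partition of unity on the skeleton that preserves the degree and is accretive in the energy product up to terms of lower order. It yields a Caccioppoli-type inequality which survives a whole Gauss--Seidel sweep. Barycentric decomposition operators of a related kind appear, for another purpose, in \cite{DST21}. Our use of accretivity is modeled on Kato's theory of fractional powers \cite{Kat61} and on Marchaud's inequality \cite{DT87}. Second, we prove a form of the rate doubling of the $p$-version \cite{BSK81,BS87} that is explicit in the degree of the data and holds in three dimensions as well. Third, we sum the energy defects of all levels, using the classical strengthened Cauchy--Schwarz argument \cite{Xu92}.

The theory has the following restrictions. The meshes are simplicial and quasi-uniform, and the equation is the Poisson equation. The smoother uses patches, not single unknowns. The bounds give convergence only above a threshold for $p$, which we do not quantify. The discrete flux must be tested against all of $\Pol_p^d$. For HHO this means the full gradient reconstruction, so the variant used in the experiments of \cite{DDKMR25} is not covered.

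Section~\ref{SEC:problem} fixes the setting and recalls facts about polynomials. Section~\ref{SEC:methods} describes the discretizations and lists our assumptions. Section~\ref{SEC:results} states the algorithm and the main results, and Section~\ref{SEC:analysis} proves the upper bound. The assumptions are verified for the methods in Section~\ref{SEC:verification} and for the injection operator in Section~\ref{SEC:injection}. Section~\ref{SEC:lower} contains the lower bounds.

% ======================================================================
\section{Problem formulation and notation}\label{SEC:problem}
% ======================================================================

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a Lipschitz polytope of diameter one. The model problem is $-\Delta u=f$ with $u\in H^1_0(\Omega)$. We write $(\cdot,\cdot)_X$ and $\|\cdot\|_X$ for the product and norm of $L^2(X)$ and omit $X=\Omega$. Distances are taken in $L^2$, and $|\cdot|_{s,X}$ is the seminorm of $H^s(X)$.

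Let $\mesh_0,\dots,\mesh_L$ be nested, conforming, shape-regular and quasi-uniform simplicial meshes with face sets $\faces_\ell$. Their sizes satisfy $c_1h_{\ell-1}\le h_\ell\le c_2h_{\ell-1}$ with $0<c_1\le c_2<1$. A vertex $\va$ has the hat function $\lambda_\va$ and the \emph{star} $\omega_\va$, which is the interior of the union of the cells containing $\va$. Boundary vertices are included throughout.

We fix $\alpha\in[\frac14,1)\setminus\{\frac12\}$, set $\sigma:=2\alpha$, and assume
\begin{equation}\tag{R}\label{EQ:R}
 \|u\|_{H^{1+\alpha}(\omega)}\le c_R\|\Delta u\|_{H^{\alpha-1}(\omega)}
 \qquad\text{if } u\in H^1_0(\omega),\ \Delta u\in H^{\alpha-1}(\omega).
\end{equation}
Here $\omega$ is $\Omega$ or any star of $\mesh_0,\dots,\mesh_{L-1}$, rescaled to diameter one.

\begin{remark}[Validity of the regularity assumption]\label{REM:R}
Near a vertex $\va$, the domain coincides with a cone $\va+C$, and $\overline C+\Gamma\subset C$ for an open circular cone $\Gamma$ of fixed aperture. The star is the part of $\va+C$ on which the homogeneous extension of $1-\lambda_\va$ is less than one. This extension has a gradient of size $O(1/h_\ell)$. Hence $\omega_\va$ is star-shaped with respect to all points of $\va+\Gamma$ within a distance $ch_\ell$ of $\va$. The rescaled stars are therefore uniformly Lipschitz, and \eqref{EQ:R} holds for every $\alpha<\frac12$ \cite{JK95}. It also follows that the cells of a star are connected through faces.

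On convex sets, \eqref{EQ:R} holds for all admissible $\alpha$. On a polygon with largest angle $\pi/\alpha_*>\pi$, it holds for $\alpha<\alpha_*$ \cite{Gri85}. In a triangulation without obtuse angles, all stars are convex except those of re-entrant corners.
\end{remark}

The polynomial degree is $p\ge2$. The constants hidden in $\lesssim$ and $\simeq$ do not depend on polynomial degrees, mesh sizes or levels. They may depend on $\Omega$, the mesh constants, the constants in our assumptions, smoothness indices, and the numbers of colors and sweeps. We write
\[
 X\lp Y\qquad\text{if, for every }\eps>0,\quad X\le C_\eps\,p^\eps\,Y
\]
with constants $C_\eps$ of this kind.

\subsection{Facts about polynomials}
Let $T$ be a cell of size $h$ with outward normal $\nu$. Let $\Pol_N$ denote the polynomials of degree at most $N$, $\Pol_N(\mesh_\ell)$ their broken version, and $\RT_N=\Pol_N^d+x\Pol_N$. The $L^2(X)$-projection onto $\Pol_N$ is $\pi_X^N$.

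\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{P1} (Extension, \cite{BPS09} for $d=2$ and \cite[Appendix~A]{EV20} for $d=3$.) Let $\rho\in\Pol_N(T)$, and let $g$ be of degree $N$ on each face, with $\int_T\rho=\int_{\partial T}g$. There is $\tau\in\RT_N$ with $\Div\tau=\rho$, $\tau\cdot\nu=g$ and
\[
 \|\tau\|_T\lesssim\sup\{(g,v)_{\partial T}-(\rho,v)_T : v\in H^1(T),\ \|\nabla v\|_T=1\}.
\]

\item\label{P2} (Regularized Poincar\'e operators \cite{CM10}.) Each $\rho\in\Pol_{N-1}(T)$ is the divergence of some $\tau\in\Pol_N^d$ with $\|\tau\|_T\lesssim\|\rho\|_{H^{-1}(T)}$. Consequently, a divergence-free field is approximated by divergence-free elements of $\Pol_N^d$ as well as by all of $\Pol_N^d$, up to a constant. Moreover, $\dist(\nabla v,\nabla\Pol_{N+1})\lesssim\dist(\nabla v,\Pol_N^d)$ for $v\in H^1(T)$.

\item\label{P3} For $0<s\le1$ we have Jackson's inequality $\dist(v,\Pol_N)\lesssim(h/(N+1))^s|v|_{s,T}$ and, on $\Pol_N$, Markov's inequality $|q|_{s,T}\lesssim(N^2/h)^s\|q\|_T$. By \cite{MW14},
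\[
 \|\pi_T^Nv\|_{\partial T}^2\lesssim\|v\|_T\bigl(\|\nabla v\|_T+h^{-1}\|v\|_T\bigr),\qquad
 \|v-\pi^N_Tv\|^2_{\partial T}\lesssim\tfrac h{N+1}\|\nabla v\|_T^2 .
\]

\item\label{P4} For an edge $e=\va\vb$ of $T$, put $\partial_e=(\vb-\va)\cdot\nabla$, $w_e=\lambda_\va\lambda_\vb$ and $\mathcal L_e=-\partial_ew_e\partial_e$. On the orthogonal polynomials of degree $j$, the operator $\mathcal L=\sum_e\mathcal L_e$ has the eigenvalue $j(j+d)$ \cite{BrS00}. For $k,N\ge1$, $q\in\Pol_N$ and $f\in C^\infty(\overline T)$,
\begin{align}
 \|w_e^{k/2}\partial_e^kq\|_T&\le C_kN^k\|q\|_T,\label{EQ:bernstein}\\
 \dist(f,\Pol_N)&\le C_kN^{-k}\Bigl(\|f\|_T+\sum_e\|w_e^{k/2}\partial^k_ef\|_T\Bigr).\label{EQ:jackson}
\end{align}
\end{enumerate}
The last two inequalities are of Ditzian--Totik type \cite{DT87}, and in $L^2$ they are quickly checked. On every segment parallel to $e$, $\mathcal L_e$ is the Legendre operator. This gives \eqref{EQ:bernstein} and $(\mathcal L_e^kf,f)_T\lesssim\|f\|_T^2+\|w_e^{k/2}\partial_e^kf\|_T^2$. Each $\mathcal L_e$ preserves the orthogonal polynomials of degree $j$. On these, Jensen's inequality gives $j^{2k}\|f\|_T^2\lesssim\sum_e(\mathcal L_e^kf,f)_T$. Summing over $j>N$ yields \eqref{EQ:jackson}.

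% ======================================================================
\section{Discontinuous skeletal methods}\label{SEC:methods}
% ======================================================================

The skeletal space $M_\ell$ consists of the functions that lie in $\Pol_p(F)$ on every $F\in\faces_\ell$ and vanish on $\partial\Omega$. As in \cite{DDKMR25}, a method is given by linear local solvers $\U_T$ and $\Q_T$ and by symmetric positive semi-definite forms $s_T$. The solvers map $\mu|_{\partial T}$ to a scalar and a vector field on $T$, respectively. The condensed bilinear form is
\[
 a_\ell=\sum_{T\in\mesh_\ell}a_T,\qquad a_T(\mu,\eta)=(\Q_T\mu,\Q_T\eta)_T+s_T(\mu,\eta).
\]
It induces the norm $\|\cdot\|_{a_\ell}$, the operator $A_\ell\colon M_\ell\to M_\ell'$, and the dual norm $\|r\|_{*,\ell}^2=r(A_\ell^{-1}r)$.

\begin{remark}[Methods covered]\label{REM:methods}
Choose polynomial spaces $V_T$ and $W_T$. For $w\in V_T$, define $q(w,\mu)\in W_T$ by
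\[
 (q(w,\mu),\tau)_T=(w,\Div\tau)_T-(\mu,\tau\cdot\nu)_{\partial T}\qquad\forall\tau\in W_T .
\]
Let $\theta(w,\mu)\in\Pol_{p+1}(T)$ have the same mean as $w$ and satisfy $\nabla\theta+q(w,\mu)\perp\nabla\Pol_{p+1}$. Let $\U_T\mu$ minimize $\|q(w,\mu)\|_T^2+\underline s(w,\mu)$ over $w\in V_T$. Set $\Q_T\mu=q(\U_T\mu,\mu)$ and $s_T(\mu,\mu)=\underline s(\U_T\mu,\mu)$. We consider four choices.
\begin{itemize}[leftmargin=*]
\item \textbf{RT-H}: $V_T=\Pol_p$, $W_T=\RT_p$, $\underline s=0$.
\item \textbf{BDM-H}: $V_T=\Pol_{p-1}$, $W_T=\Pol_p^d$, $\underline s=0$.
\item \textbf{LDG-H}: $V_T=\Pol_p$, $W_T=\Pol_p^d$, $\underline s=\tau_\ell\|w-\mu\|^2_{\partial T}$ with $0<\tau_\ell h_\ell\lesssim1$.
\item \textbf{HHO} with full gradient reconstruction \cite{DD20}: $V_T=\Pol_p$, $W_T=\Pol_p^d$, and $\underline s=\sum_{F\subset\partial T}h_F^{-1}\|\pi_F^p(\theta-\mu)-\pi^p_T(\theta-w)\|_F^2$ with $\theta=\theta(w,\mu)$.
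\end{itemize}
\end{remark}

\subsection{Operators and norms for the analysis}
Let $\Pi_\ell\colon H^1_0(\Omega)\to M_\ell$ be the facewise $L^2$-projection, which is surjective. We use the same symbol on single cells. Let $Z_\ell^N$ be the space of fields in $\Pol_N(\mesh_\ell)^d$ that are divergence-free in each cell, and let $\Lambda_\ell^N$ be the $L^2$-projection onto it. These spaces increase with $\ell$ and $N$. Define $G_\ell\colon M_\ell\to Z_\ell^p$ by
\[
 (G_\ell\mu,z)_T=(\mu,z\cdot\nu)_{\partial T}\qquad\forall z\in Z^p_\ell,\ T\in\mesh_\ell .
\]
Then $G_\ell\Pi_\ell v=\Lambda_\ell^p\nabla v$. We measure approximation by
\[
 \E_\ell(v):=\dist(\nabla v,Z_\ell^{p-1}),
\]
and write $\E_T(v)$ for the distance on one cell. Clearly $\E_\ell(v)\le\E_{\ell-1}(v)\le\|\nabla v\|$.

For $\mu\in M_\ell$, set
\[
 \|\mu\|_\partial^2:=h_\ell^{-1}\sum_{F\in\faces_\ell}\|\mu\|_F^2,\qquad
 \tn{\mu}^2:=p^{-1}\|\mu\|_{a_\ell}^2+\|\mu\|_\partial^2 .
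\]
Now let $\ell\ge1$. The subspace $\mathring M_\ell\subset M_\ell$ consists of the functions that vanish on the faces of $\mesh_{\ell-1}$. Let $\overline\mu$ equal the mean of $\mu$ on each face of $\mesh_{\ell-1}$, and zero on the other fine faces. For $q\in L^2(\Omega)^d$ and $\mu\in M_\ell$, define
\[
 \osc{q}:=\|q\|+\max_{1\le N\le p}\Bigl(\frac pN\Bigr)^{\sigma}\|\Lambda_{\ell-1}^Nq\|,\qquad
 \osc{\mu}:=\osc{G_\ell\mu}+p^\sigma\|\overline\mu\|_\partial .
\]
A bound on $\osc\mu$ says that $\mu$ has bounded energy and that its moments of low degree on the coarse faces are small. Indeed,
\begin{equation}\label{EQ:coarse_moments}
 (G_\ell\mu,z)=\sum_{T\in\mesh_j}(\mu,z\cdot\nu)_{\partial T}\qquad\forall z\in Z_j^p,\ j\le\ell .
\end{equation}

\subsection{Assumptions on the methods}
We require two properties on every cell $T\in\mesh_\ell$.
\begin{itemize}[leftmargin=*]
\item The flux equation holds for all polynomial fields of degree $p$:
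\begin{equation}\tag{HM1}\label{EQ:HM1}
 (\Q_T\mu,\tau)_T=(\U_T\mu,\Div\tau)_T-(\mu,\tau\cdot\nu)_{\partial T}\qquad\forall\tau\in\Pol_p^d .
\end{equation}
Then $G_\ell\mu$ is the projection of $-\Q_T\mu$ onto $Z^p_\ell$. Hence the form $t_T(\mu,\eta):=a_T(\mu,\eta)-(G_\ell\mu,G_\ell\eta)_T$ satisfies $t_T(\mu,\mu)\ge\|\Q_T\mu+G_\ell\mu\|_T^2$.
\item This remainder is small and consistent:
\begin{equation}\tag{HM2}\label{EQ:HM2}
 t_T(\Pi_\ell v,\Pi_\ell v)\lesssim p^{-1}\E_T(v)^2\qquad\forall v\in H^1(T).
\end{equation}
\end{itemize}

\subsection{Assumption on the injection operator}
The linear operator $I_\ell\colon M_{\ell-1}\to M_\ell$ has to satisfy
\begin{equation}\tag{IA}\label{EQ:IA}
 \min_{\xi\in\mathring M_\ell}\osc{I_\ell\Pi_{\ell-1}v-\Pi_\ell v-\xi}\lp\E_{\ell-1}(v)\qquad\forall v\in H^1_0(\Omega).
\end{equation}
Our example is the operator introduced in \cite{DHM21} and called $I^3_\ell$ in \cite{DDKMR25}. On an interior fine face $F$ it is
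\begin{equation}\label{EQ:I3}
 (I_\ell\mu)|_F=\pi_F^p\{\!\{\theta(\U\mu,\mu)\}\!\}.
\end{equation}
Here $\theta$ is computed on the coarse cells, and the braces denote the mean of the two traces.

% ======================================================================
\section{Multigrid algorithm and convergence results}\label{SEC:results}
% ======================================================================

\subsection{Multigrid algorithm}
For $\ell\ge1$, color the vertices of the \emph{coarse} mesh $\mesh_{\ell-1}$ with colors $1,\dots,m$ so that the two ends of each edge differ. By shape regularity, $m$ can be chosen independently of $\ell$. The block of a coarse vertex $\vb$ consists of the faces in $\faces_\ell$ whose two adjacent cells both lie in $\overline{\omega_\vb}$. Let $M_{\ell,c}\subset M_\ell$ contain the functions supported on the blocks of color $c$.

Given $r\in M_\ell'$, \emph{relaxing} the color $c$ replaces an iterate $x$ by $x+y$, where
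\[
 y\in M_{\ell,c},\qquad a_\ell(y,\eta)=r(\eta)-a_\ell(x,\eta)\quad\forall\eta\in M_{\ell,c}.
\]
This problem decouples into one problem per star. A \emph{sweep} relaxes each color once, in any order. Set $B_0=A_0^{-1}$. For $\ell\ge1$, compute $B_\ell r$ from $x=0$ as follows.
\begin{enumerate}
\item Carry out $n$ sweeps.
\item Add $I_\ell B_{\ell-1}I_\ell'(r-A_\ell x)$ to $x$, where $I'_\ell$ is the transpose of $I_\ell$.
\item Repeat the relaxations of the first step in reverse order, and return $x$.
\end{enumerate}
The number $n\ge1$ is the same on all levels. A block has $O(p^{d-1})$ unknowns. Once the local matrices have been computed and factorized, a cycle costs $O(p^{2d-2}\#\mesh_L)$ operations. This is also the cost of one product with the assembled matrix of $A_L$.

\subsection{Main convergence results}

\begin{theorem}[Upper bound]\label{TH:main}
Assume \eqref{EQ:R}, \eqref{EQ:HM1}, \eqref{EQ:HM2} and \eqref{EQ:IA}. Let $n\ge1$, $\eps>0$ and $\gamma=\min\{\lceil n/3\rceil,4\alpha\}$. There is a constant $C$, independent of $p$ and $L$, such that $\delta:=Cp^{-\gamma+\eps}$ satisfies
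\[
 |r(A_L^{-1}r)-r(B_Lr)|\le\delta\,r(B_Lr)\qquad\forall r\in M_L' .
\]
In particular, $\|1-B_LA_L\|_{a_L}\le\delta/(1-\delta)$ whenever $\delta<1$.
\end{theorem}

Sections~\ref{SEC:verification} and~\ref{SEC:injection} show that the methods of Remark~\ref{REM:methods} and the operator \eqref{EQ:I3} satisfy the last three assumptions. Remark~\ref{REM:R} then gives a statement without any regularity hypothesis.

\begin{corollary}
Use a method of Remark~\ref{REM:methods} with the injection \eqref{EQ:I3}, on any Lipschitz polytope and any mesh hierarchy as in Section~\ref{SEC:problem}. As $p\to\infty$, and uniformly in $L$, the contraction number is $O(p^{-1+\eps})$ for $n=1$ and $O(p^{-2+\eps})$ for $n=4$.
\end{corollary}

\begin{theorem}[Lower bound]\label{TH:lower}
Let $\Omega\subset\mathbb R^2$ have exactly one re-entrant corner, of angle $\pi/\alpha_*$, and let $n\ge1$. Assume that $\mesh_0$ has no obtuse angle. Assume also that it has an edge $F$ whose ends lie in $\Omega$ and are at least $nm$ edges away from that corner. Let $\mesh_1$ arise from $\mesh_0$ by a fixed, sufficiently large number of uniform (red) refinements. Use RT-H or BDM-H with the injection \eqref{EQ:I3}. Then there is $c>0$ such that
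\[
 \|1-B_1A_1\|_{a_1}\ge c\,p^{-4\alpha_*}\qquad\text{for all large }p.
\]
If $\lceil n/3\rceil\ge4\alpha_*$, in particular if $n\ge10$, then $\|1-B_1A_1\|_{a_1}=p^{-4\alpha_*+o(1)}$.
\end{theorem}

For given $n$, the edge $F$ exists after a few uniform refinements of any non-obtuse mesh.

% ======================================================================
\section{Convergence analysis}\label{SEC:analysis}
% ======================================================================

We assume \eqref{EQ:HM1} and \eqref{EQ:HM2} throughout this section. When the level $\ell$ is fixed, we drop it from $a_\ell$, $G_\ell$, $\Pi_\ell$ and $h_\ell$. We also write $Z^N=Z^N_{\ell-1}$ and $\Lambda^N=\Lambda^N_{\ell-1}$; these two symbols refer to the coarse mesh. Let $P_c$ be the $a$-orthogonal projection onto $M_{\ell,c}$. A sweep acts on errors as a product of the operators $1-P_c$. The continuous counterpart of $M_{\ell,c}$ is $V_c:=\bigoplus H^1_0(\omega_\vb)$, where $\vb$ runs through the coarse vertices of color $c$.

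\subsection{Liftings and consistency}

\begin{lemma}\label{LEM:lift}
Let $\mu$ be of degree $p$ on each face of a cell $T$. There is $\tilde\mu\in H^1(T)$ with
\[
 \Pi\tilde\mu=\mu,\qquad\nabla\tilde\mu-G\mu\perp\RT_p,\qquad\|\nabla\tilde\mu\|_T\lesssim\|G\mu\|_T .
\]
\end{lemma}

\begin{proof}
The functional $\tau\mapsto(\mu,\tau\cdot\nu)_{\partial T}-(G\mu,\tau)_T$ vanishes on the divergence-free elements of $\RT_p$. It therefore equals $(U,\Div\tau)_T$ for some $U\in\Pol_p$. Regard the pairs $(\rho,g)$ of \ref{P1} as functionals on $H^1(T)/\mathbb R$. By \ref{P1}, the map $(\rho,g)\mapsto(\mu,g)_{\partial T}-(U,\rho)_T$ has norm $\lesssim\|G\mu\|_T$ on this space of functionals. So it is represented by some $\tilde\mu$ that obeys the asserted bound. The pairs $(\pi_T^p\tilde\mu,\Pi\tilde\mu)$ and $(U,\mu)$ differ by a constant, which we subtract from $\tilde\mu$. Integration by parts gives the orthogonality.
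\end{proof}

Taking $v=\tilde\mu$ in \eqref{EQ:HM2}, and using the trace and Poincar\'e inequalities, we obtain
\begin{equation}\label{EQ:basic}
 t_T(\mu,\mu)\lesssim p^{-1}\|G\mu\|_T^2,\quad\|\mu\|_a\simeq\|G\mu\|,\quad\min_{\kappa\in\mathbb R}\|\mu-\kappa\|^2_{\partial T}\lesssim h\|G\mu\|_T^2 .
\end{equation}
Since $G\Pi v$ is an orthogonal projection of $\nabla v$, \eqref{EQ:HM2} also gives
\begin{equation}\label{EQ:consistency}
\begin{aligned}
 |a(\Pi u,\Pi v)-(\nabla u,\nabla v)|&\lesssim\E_\ell(u)\E_\ell(v),\\
 |a(\mu,\Pi v)-(G\mu,\nabla v)|&\lesssim\|\mu\|_a\,\E_\ell(v)
\end{aligned}
\end{equation}
for $u,v\in H^1_0(\Omega)$ and $\mu\in M_\ell$.

\begin{lemma}\label{LEM:face}
Let $F$ be the common face of two cells $T$ and $T'$. Let $v\in H^1(T)$ and $1\le N\le p$. There is $v_F\in H^1_0(\Omega)$, supported in $\overline{T\cup T'}$, with $\pi_F^Nv_F=\pi^N_Fv$ and $\|\nabla v_F\|\lp\|\nabla v\|_T+h^{-1}\|v\|_T$.
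\end{lemma}

\begin{proof}
Scale to $h=1$. Let $X_t=[L^2(F),H^1_0(F)]_t$, with dual norm $\|\cdot\|_{-t}$. Then $X_t=H^t(F)$ for $t<\frac12$. The space $X_{1/2}$ consists of the traces of $H^1(T)$-functions that vanish on $\partial T\setminus F$, and likewise for $T'$. Test $g\in\Pol_N(F)$ with its product with the face bubble and use Markov's inequality. This gives $\|g\|_F\lesssim N^C\|g\|_{-1}\lesssim N^C\|g\|_{-1/2}$ for some fixed $C$. Hence, for $t<\frac12$,
\[
 |(v,g)_F|\lesssim\|v\|_{H^1(T)}\|g\|_F^{1-2t}\|g\|_{-1/2}^{2t}\lesssim N^{C(1-2t)}\|v\|_{H^1(T)}\|g\|_{-1/2}.
\]
Take the element of $X_{1/2}$ of least norm that has the same moments as $v$. By the Hahn--Banach theorem, its norm is $\lesssim N^{C(1-2t)}\|v\|_{H^1(T)}$ for every $t<\frac12$. Extend it into $T$ and $T'$.
\end{proof}

For each vertex of $\mesh_j$ choose a face that contains it, and choose a boundary face for boundary vertices. For $v\in H^1_0(\Omega)$, let $L_jv$ be the continuous piecewise linear function whose nodal values are the means of $v$ over these faces. The field $\Lambda_j^0\nabla v$ is the gradient of the Crouzeix--Raviart interpolant of $v$. Thus the means over two faces of a cell $T$ differ by at most $Ch_j^{1-d/2}\|\Lambda^0_j\nabla v\|_T$. Stars are connected through faces, and coarse face means are averages of fine ones. Chaining these differences gives
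\begin{equation}\label{EQ:linear}
 \|\nabla L_jv\|^2+h_j^{-1}\sum_{F\in\faces_j}\|\pi_F^0(v-L_jv)\|_F^2+h_j^{-2}\|L_jv-L_{j-1}v\|^2\lesssim\|\Lambda_j^0\nabla v\|^2,
\end{equation}
where the last term on the left is omitted for $j=0$. With Poincar\'e's inequality, we also have $\|v-L_jv\|\lesssim h_j\|\nabla v\|$.

The next lemma provides a moment-preserving conforming companion, in the spirit of \cite{EZ20}, with control of the degree.

\begin{lemma}\label{LEM:J}
For $\mu\in M_\ell$ there is $J\mu\in H^1_0(\Omega)$ with $\Pi J\mu=\mu$ and $\|\nabla J\mu\|\lp\|\mu\|_a$. If $\mu\in M_{\ell,c}$, then $\|\mu\|_\partial\lesssim\|\mu\|_a$, and $J\mu$ can be chosen in $V_c$.
\end{lemma}

\begin{proof}
On each face where $\mu\ne0$, apply Lemma~\ref{LEM:face} to the lifting $\tilde\mu$ from an adjacent cell, and add the results. This produces $v$ with $\Pi v=\mu$ and $\|\nabla v\|\lp\|\mu\|_a+\|\mu\|_\partial$. If $\mu\in M_{\ell,c}$, then $v\in V_c$. Moreover, $\mu$ then vanishes on at least one face of every coarse cell, so \eqref{EQ:basic} gives $\|\mu\|_\partial\lesssim\|\mu\|_a$. For general $\mu$, put $w=L_\ell v$. Since $\Lambda^0_\ell\nabla v=\Lambda_\ell^0G\mu$, the estimates \eqref{EQ:linear} and \eqref{EQ:basic} yield $\|\nabla w\|+\|\mu-\Pi w\|_\partial\lesssim\|\mu\|_a$. Apply the construction to $\mu-\Pi w$ and add $w$.
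\end{proof}

\subsection{Rate doubling and the continuous sweep}

For a closed subspace $V$ of $H^1$, let $\Hz_V$ be the $L^2$-projection onto $\nabla V$. We abbreviate $\Hz_c=\Hz_{V_c}$ and $\Hz_\Omega=\Hz_{H^1_0(\Omega)}$.

\begin{lemma}[Rate doubling]\label{LEM:doubling}
Let $V=H^1_0(\omega)$, where $\omega$ is $\Omega$ or a star of $\mesh_j$ and satisfies \eqref{EQ:R}. Alternatively, let $V=H^1(\omega)$ for a single cell $\omega$ of $\mesh_j$. Let $q\in\Pol_N(\mesh_j)^d$ and $1\le N\le M$. Then, on $\omega$,
\begin{align}
 \sum_{T\subset\omega}h_j^{2\alpha}|\Hz_Vq|^2_{\alpha,T}&\lesssim N^{4\alpha}\|q\|_\omega^2,\label{EQ:broken_reg}\\
 \dist(\Hz_Vq,\Pol_M(\mesh_j)^d)&\le C_\eps M^\eps(N/M)^{\sigma}\|q\|_\omega\qquad\forall\eps>0.\label{EQ:doubling}
\end{align}
\end{lemma}

\begin{proof}
Write $f=\Hz_Vq=\nabla\phi$.

\emph{Step 1: Sobolev regularity.} If $\alpha<\frac12$, set $w=0$. If $\alpha>\frac12$, choose on each cell $w\in H^{1+\alpha}(T)\cap H^1_0(T)$ with $\partial_\nu w=q\cdot\nu$, bounded by the $H^\alpha(T)$-norm of $q$ after scaling. Such a $w$ exists by the trace theorem on simplices \cite{ASV88,BDM00}: since $1+\alpha<2$, zero Dirichlet data and Neumann data in $\prod_FH^{\alpha-1/2}(F)$ are subject to no compatibility condition. In both cases, Markov's inequality gives
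\[
 |\nabla w|_{\alpha,T}\lesssim(N^2/h_j)^\alpha\|q\|_T,\quad
 |(q-\nabla w,\nabla v)_T|\lesssim(N^2/h_j)^\alpha\|q\|_T|v|_{1-\alpha,T}.
\]
For $\alpha<\frac12$, the second bound holds because $\nabla$ maps $H^{1-\alpha}(T)$ to $H^\alpha(T)'$. For $\alpha>\frac12$, integrate by parts and use that the divergence maps $H^\alpha(T)$ to $H^{1-\alpha}(T)'$. Now apply \eqref{EQ:R} to $\phi-w\in V$. For $V=H^1(\omega)$, apply instead the corresponding shift theorem for the Neumann problem on a convex set \cite{Gri85}. This proves \eqref{EQ:broken_reg}.

\emph{Step 2: regularity along edges.} Scale to $h_j=1$, and let $0<\varrho\le N^{-2}/8$. For an edge $e=\va\vb$, put $X_1=\lambda_\va+\varrho$, $X_2=\lambda_\vb+\varrho$, and
\[
 \varphi=\sqrt\varrho\,\frac{\lambda_\va\lambda_\vb}{\sqrt{X_1X_2}},\qquad Y=\varphi\,\partial_e .
\]
The function $\varphi$ vanishes on cells that do not contain $e$. On the other cells, let $\mathcal S$ be the algebra of polynomials in the bounded quantities $\sqrt{\varrho/X_i}$ and $\sqrt{X_i}$, with coefficients independent of $\varrho$. It is invariant under $X_i\partial_{X_i}$. It contains
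\[
 \varphi/X_1=\sqrt{\varrho/X_1}\,(1-\varrho/X_1)\sqrt{X_2}\,(1-\varrho/X_2)
\]
and likewise $\varphi/X_2$. Hence it contains $\partial_{X_i}\varphi$ and is invariant under $Y=\varphi(\partial_{X_2}-\partial_{X_1})$. In particular, $|Y^k\nabla\varphi|\le C_k$. Moreover,
\[
 Y\circ\varphi^k\partial_e^k=\varphi^{k+1}\partial_e^{k+1}+k(\partial_e\varphi)\varphi^k\partial_e^k .
\]
So the operators $Y^i$, $i\le k$, and $\varphi^i\partial_e^i$, $i\le k$, are combinations of each other with coefficients in $\mathcal S$. As $\varphi\le\sqrt{\varrho w_e}$, \eqref{EQ:bernstein} gives $\|Y^kq\|_T\le C_k\|q\|_T$.

Divide the edges into a bounded number of classes such that no cell has two edges in one class. Let $Y$ now denote the sum of the vector fields of one class. It is continuous, smooth on each closed cell, and tangent to every face. Its flow $\Psi_t$ therefore preserves cells and faces, and $v\mapsto v\circ\Psi_t$ is an automorphism of $V$. Let $\mathsf D=D\Psi_t$. The function $\phi_t=\phi\circ\Psi_t$ satisfies
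\[
 \bigl((\det\mathsf D)\mathsf D^{-1}\mathsf D^{-\top}\nabla\phi_t,\nabla v\bigr)_\omega=\bigl((\det\mathsf D)\mathsf D^{-1}(q\circ\Psi_t),\nabla v\bigr)_\omega\qquad\forall v\in V.
\]
The data are smooth in $t$ with values in $L^\infty$, so $\nabla\phi_t$ is smooth in $t$ with values in $L^2$. At $t=0$, all $t$-derivatives of $\mathsf D$ are bounded independently of $\varrho$, because $|Y^k\nabla\varphi|\le C_k$. Differentiating the equation repeatedly at $t=0$ gives $\|\partial_t^k\nabla\phi_t\|_\omega\le C_k\|q\|_\omega$. Since $f\circ\Psi_t=\mathsf D^{-\top}\nabla\phi_t$, it follows that $\|Y^kf\|_\omega\le C_k\|q\|_\omega$.

Let $T_\varrho$ be the part of $T$ on which all barycentric coordinates are at least $\varrho$. There $\varphi\ge\frac12\sqrt{\varrho w_e}$, and hence
\[
 \sum_{T\subset\omega}\sum_{e\subset\overline T}\|w_e^{k/2}\partial_e^kf\|^2_{T_\varrho}\le C_k\varrho^{-k}\|q\|^2_\omega .
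\]

\emph{Step 3: approximation.} On each cell let $f_\varrho=f\circ\Theta$, where $\Theta$ is the homothety from $T$ onto $T_\varrho$. As $\Delta\phi$ is a polynomial in $T$, the field $f_\varrho$ is smooth on $\overline T$. Also $w_e\lesssim w_e\circ\Theta$. By \eqref{EQ:jackson} and Step~2,
\[
 \dist(f_\varrho,\Pol_M(\mesh_j)^d)\le C_k(M^2\varrho)^{-k/2}\|q\|_\omega .
\]
Interpolation between $L^2$ and $H^1$ gives $\|f-f_\varrho\|_T\lesssim\varrho^\alpha\|f\|_{H^\alpha(T)}$. With Step~1, $\|f-f_\varrho\|_\omega\lesssim(\varrho N^2)^\alpha\|q\|_\omega$. If $N\le M^{1-\eps/2}$, take $\varrho=M^{\eps-2}/8$ and $k\ge4/\eps$. Otherwise \eqref{EQ:doubling} is trivial.
\end{proof}

Summing over the stars of one color extends \eqref{EQ:doubling} to $\Hz_c$. If $z$ is divergence-free in each coarse cell, then so are $\Hz_cz$ and $\Hz_\Omega z$. By \ref{P2}, we obtain for $\Hz\in\{\Hz_c,\Hz_\Omega\}$
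\begin{equation}\label{EQ:doublingZ}
 \dist(\Hz z,Z^M)\lp(N/M)^\sigma\|z\|\qquad\forall z\in Z^N,\quad1\le N,M\le p .
\end{equation}
For $M<N$ this bound is trivial.

Let $\Rz_c\colon H^1_0(\Omega)\to V_c$ be the Ritz projection, so that $\nabla\Rz_c=\Hz_c\nabla$. A \emph{continuous sweep} is a product of all the operators $1-\Rz_c$.

\begin{lemma}\label{LEM:continuous}
Let $y$ result from $u\in H^1_0(\Omega)$ by two continuous sweeps. Then $\dist(\nabla y,Z^M)\lesssim M^{-s}\|\nabla u\|$ for every $s<\sigma$ and all $M\ge1$.
\end{lemma}

\begin{proof}
Scale to $h_{\ell-1}=1$. For scalar or vector fields, put
\[
 \|f\|_{(s)}=\|f\|+\sup_{M\ge1}M^s\dist(f,\Pol_M(\mesh_{\ell-1})),\qquad\|y\|_{[s]}=\|y\|+\|\nabla y\|_{(s)} .
\]
Split $f$ into its cellwise mean $f_0$ and the components $f_N$, $N=1,2,4,\dots$, that collect the orthogonal polynomials with degrees in $(N/2,N]$. Then $\|f_N\|\lesssim N^{-s}\|f\|_{(s)}$. Applying \eqref{EQ:doubling} to the components with $N\le M$ gives
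\begin{equation}\label{EQ:invariance}
 \|\Hz_cf\|_{(s')}\lesssim\|f\|_{(s)}\qquad\text{if }0\le s'<\min\{s,\sigma\}\text{ or }s'=s=0 .
\end{equation}
By Friedrichs' inequality on the stars, $\Rz_c$ obeys the same bound in the norms $\|\cdot\|_{[s]}$.

We need two ways to gain one order. First, $\|y\|_{(s+1)}\lesssim\|y\|_{[s]}$ by \ref{P2} and \ref{P3}. Second, for scalar $f$ there is a field $\Phi$ with $\|\Phi\|_{(s+1)}\lesssim\|f\|_{(s)}$ and $(f,v)=(\Phi,\nabla v)$ for all $v\in V_c$. To see this, represent $f_N$ on each cell by $\sum_{e=\va\vb}w_e(\partial_e\mathcal L^{-1}f_N)(\vb-\va)$. This field has degree $N+1$, zero normal trace, and norm $\lesssim N^{-1}\|f_N\|$. Represent $f_0$ by $-f_0(x-\vb)/d$ on each star $\omega_\vb$ of color $c$.

Let $\lambda$ be a sum of distinct coarse hat functions, and suppose that $\Rz_cy=0$. For $v\in V_c$ we have $(\nabla y,\nabla(\lambda v))=0$, and so
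\[
 (\nabla(\lambda y),\nabla v)=(y\nabla\lambda,\nabla v)-(\nabla y\cdot\nabla\lambda,v).
\]
The two gains and \eqref{EQ:invariance} imply
\begin{equation}\label{EQ:commutator}
 \|\Rz_c(\lambda y)\|_{[s']}\lesssim\|y\|_{[s]}\qquad\text{if }s'<\min\{s+1,\sigma\}.
\end{equation}

Number the colors in the order of a sweep, and let $y_i=(1-\Rz_i)y_{i-1}$. Let $\lambda$ be the sum of the hat functions of color $c$. Since $\lambda(y_i-y_{i-1})\in V_i$,
\[
 \lambda y_i=(1-\Rz_i)(\lambda y_{i-1})+\Rz_i(\lambda y_i).
\]
For $i=c$ the first term vanishes, because $\lambda y_{c-1}\in V_c$. Induction over $i\ge c$, with \eqref{EQ:invariance} and \eqref{EQ:commutator}, gives $\|\lambda y_m\|_{[s']}\lesssim\|y_0\|_{[s]}$ for all $s'<\min\{s+1,\sigma\}$. Summing over $c$ gives the same bound for $y_m$.

As $\sigma<2$, two sweeps are bounded from $\|\cdot\|_{[0]}$ to $\|\cdot\|_{[s]}$ for all $s<\sigma$. We apply this to $u-L_{\ell-1}u$, and we apply \eqref{EQ:invariance} to the piecewise constant field $\nabla L_{\ell-1}u$. Together they give $\|\nabla y\|_{(s)}\lesssim\|\nabla u\|$. Finally, $y$ is harmonic in each coarse cell, since the last relaxation that touches the cell makes it so. The claim follows from \ref{P2}.
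\end{proof}

\subsection{A partition of unity on the skeleton}

Let $\va$ be a vertex of the \emph{fine} mesh. Define $\chi_\va\colon M_\ell\to M_\ell$ face by face. It is zero on faces that do not contain $\va$. On a face $F\ni\va$ it is given by
\begin{equation}\label{EQ:chi}
 (\chi_\va\mu,g)_F=\frac1{p+d}\Bigl(\mu,\ \lambda_\va\bigl(pg-(x-\va)\cdot\nabla g\bigr)+g\Bigr)_F\qquad\forall g\in\Pol_p(F).
\end{equation}
A face has $d$ vertices, and $\sum_\va\lambda_\va(x-\va)=0$. Hence $\sum_\va\chi_\va=1$.

Give each fine vertex the color of some coarse vertex whose hat function is positive there. Let $\chi_c$ and $\lambda_c$ be the sums of $\chi_\va$ and $\lambda_\va$ over the fine vertices of color $c$. Then
\begin{equation}\label{EQ:chi_alg}
 \sum_c\chi_c=1,\qquad\chi_cM_\ell\subset M_{\ell,c},\qquad\chi_cM_{\ell,c'}\subset M_{\ell,c'}\quad\text{for all }c'.
\end{equation}

\begin{lemma}[Accretivity]\label{LEM:accretive}
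We have $\|\chi_c\mu\|_a\lesssim\|\mu\|_a+\|\mu\|_\partial$. Moreover, there are constants $\vartheta,C>0$, independent of $p$ and $\ell$, such that $S=1-\vartheta\chi_c$ satisfies
\[
 \|S\mu\|_a^2\le\|\mu\|_a^2+C\tn\mu^2,\qquad\tn{S\mu}^2\le(1+C/p)\tn\mu^2\qquad\forall\mu\in M_\ell .
\]
\end{lemma}

\begin{proof}
Consider a cell $T$, scaled to $h=1$, with a vertex $\va$ at the origin. Write $\lambda=\lambda_\va$, $q=G\mu$ and $R^2=p^{-1}\|q\|^2_T+\|\mu\|^2_{\partial T}$. For a divergence-free $z\in\Pol_p^d$, set
\[
 \hat z=\frac1{p+d}\Bigl(\lambda\bigl(pz-(x\cdot\nabla)z\bigr)+z+(z\cdot\nabla\lambda)\,x\Bigr).
\]
By Euler's identity, $pz-(x\cdot\nabla)z$ has degree $p-1$, so $\hat z\in\RT_p$. The field $pz-(x\cdot\nabla)z$ is also divergence-free, and differentiation gives $\Div\hat z=z\cdot\nabla\lambda$. On the faces through $\va$ we have $x\cdot\nu=0$, so $\hat z\cdot\nu$ is the function against which $\mu$ is tested in \eqref{EQ:chi} for $g=z\cdot\nu$. On the opposite face we have $\lambda=0$ and $x\cdot\nabla\lambda=-1$, so $\hat z\cdot\nu=0$. With the lifting of Lemma~\ref{LEM:lift},
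\begin{equation}\label{EQ:Gchi}
 (G\chi_\va\mu,z)_T=(\tilde\mu,\hat z\cdot\nu)_{\partial T}=(q,\hat z)_T+(\tilde\mu,z\cdot\nabla\lambda)_T .
\end{equation}

For the first term on the right, note that pointwise
\[
 \hat z=\lambda z-(p+d)^{-1}\lambda(x\cdot\nabla)z+O(|z|/p).
\]
The field $\lambda x$ is tangent to $\partial T$. Therefore $(q,\lambda(x\cdot\nabla)q)_T=-\frac12(\Div(\lambda x),|q|^2)_T$. Since $x=\sum_\vb\lambda_\vb\vb$, inequality \eqref{EQ:bernstein} gives $\|\lambda^{1/2}(x\cdot\nabla)z\|_T\lesssim p\|z\|_T$. Hence
\[
 (q,\hat q)_T=\|\lambda^{1/2}q\|_T^2+O(R^2),\qquad|(q,\hat z)_T|\lesssim(\|\lambda^{1/2}q\|_T+R)\|z\|_T .
\]

We turn to the second term. By \ref{P3}, $\|\tilde\mu\|_{\partial T}\lesssim R$. Let $\psi\in H^2(T)\cap H^1_0(T)$ solve $-\Delta\psi=\tilde\mu$. We have $(\nabla\psi,q)_T=0$ and $\nabla\tilde\mu-q\perp\Pol_p^d$. Thus
\[
 \|\tilde\mu\|_T^2=(\nabla\psi,\nabla\tilde\mu-q)_T-(\partial_\nu\psi,\tilde\mu)_{\partial T}\lesssim R\|\psi\|_{H^2(T)},
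\]
which shows $\|\tilde\mu\|_T\lesssim R$. Furthermore,
\[
 (\tilde\mu,q\cdot\nabla\lambda)_T=\tfrac12(\tilde\mu^2,\partial_\nu\lambda)_{\partial T}+\bigl(\tilde\mu-\pi_T^p\tilde\mu,(q-\nabla\tilde\mu)\cdot\nabla\lambda\bigr)_T=O(R^2).
\]

Insert these bounds into \eqref{EQ:Gchi}, estimate $t_T$ by \eqref{EQ:basic}, and sum over cells and vertices. The result is
\[
 a(\chi_c\mu,\mu)\ge\|\lambda_c^{1/2}G\mu\|^2-C\tn\mu^2,\qquad\|\chi_c\mu\|_a^2\lesssim\|\lambda_c^{1/2}G\mu\|^2+\tn\mu^2 .
\]
On a face, the same integration by parts and \eqref{EQ:bernstein} apply directly to \eqref{EQ:chi}. They give
\[
 (\chi_c\mu,\mu)_F\ge\|\lambda_c^{1/2}\mu\|_F^2-\tfrac Cp\|\mu\|_F^2,\qquad\|\chi_c\mu\|_F^2\lesssim\|\lambda_c^{1/2}\mu\|_F^2+\tfrac1p\|\mu\|^2_F .
\]
Now expand $\|S\mu\|_a^2$ and $\|S\mu\|_\partial^2$. For small $\vartheta$ the weighted terms have a nonpositive sum in each case. This leaves the asserted bound for $\|S\mu\|_a^2$, and $\|S\mu\|_\partial^2\le(1+C/p)\|\mu\|_\partial^2$. These two imply the bound for $\tn{S\mu}$.
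\end{proof}

\begin{lemma}[Caccioppoli inequality for a sweep]\label{LEM:sweep}
Let $\mu_0\in M_\ell$ and $\mu_i=(1-P_i)\mu_{i-1}$ for $i=1,\dots,m$, with the colors numbered in any order. Then
\[
 \|\mu_m\|_a\lesssim(1+\log p)^m\max_{0\le i\le m}\tn{\mu_i}.
\]
\end{lemma}

\begin{proof}
Fix a color $c$, and set $E_k=1-S^k$ with $S$ from Lemma~\ref{LEM:accretive}. For $k\le p$, that lemma gives $\tn{S^k\mu}\lesssim\tn\mu$ and $\|S^k\mu\|_a^2\le\|\mu\|^2_a+C_1k\tn\mu^2$. Expanding the last inequality shows that
\begin{equation}\label{EQ:nk}
 |\mu|_k^2:=\tfrac2k\,a(E_k\mu,\mu)+(C_1+1)\tn\mu^2\ \ge\ \tfrac1k\|E_k\mu\|_a^2+\tn\mu^2 .
\end{equation}
So $|\cdot|_k$ is a Hilbert norm. Combining its definition with the lower bound gives $|\mu|_k\lesssim k^{-1/2}\|\mu\|_a+\tn\mu$. Let $\mathcal N_c(\mu)$ be the maximum of $|\mu|_k$ over the powers of two $k\le p$. We claim that, for these $k$,
\begin{equation}\label{EQ:sector}
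 \tfrac1k|a(E_k\eta,\mu)|\lesssim(1+\log p)\,\mathcal N_c(\eta)\,\mathcal N_c(\mu)\qquad\forall\eta,\mu\in M_\ell .
\end{equation}

The Cauchy--Schwarz inequality for $|\cdot|_k$ bounds $\frac1k|a(E_k\xi,\mu)+a(\xi,E_k\mu)|$ by $C|\xi|_k|\mu|_k$. With \eqref{EQ:nk}, this yields
\[
 \tfrac1k|a(E_k\xi,\mu)|\lesssim\bigl(k^{-1/2}\|\xi\|_a+\tn\xi\bigr)|\mu|_k .
\]
For $\xi=E_k\eta$ we get $\frac1k|a(E_k^2\eta,\mu)|\lesssim|\eta|_k|\mu|_k$. Now apply the identity
\[
 \tfrac1kE_k=\tfrac1{2k}E_{2k}+\tfrac1{2k}E_k^2
\]
repeatedly, until the index reaches the power of two $k_*\in(p/2,p]$. At that index, $\frac1{k_*}\|E_{k_*}\eta\|_a\|\mu\|_a\lesssim|\eta|_{k_*}\tn\mu$. This proves \eqref{EQ:sector}.

By \eqref{EQ:chi_alg}, $E_k\mu_c$ lies in $M_{\ell,c}$, to which $\mu_c$ is orthogonal. Hence $\mathcal N_c(\mu_c)\lesssim\tn{\mu_c}$. For $i>c$, let $\eta=P_i\mu_{i-1}=\mu_{i-1}-\mu_i$. Then $E_k\eta\in M_{\ell,i}$, so $a(E_k\eta,\eta)=a(E_k\eta,\mu_{i-1})$. From \eqref{EQ:sector} we obtain
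\[
 \mathcal N_c(\eta)\lesssim(1+\log p)\,\mathcal N_c(\mu_{i-1})+\tn\eta .
\]
By induction, $\mathcal N_c(\mu_m)$ is bounded by the right-hand side of the assertion. Finally, $E_1=\vartheta\chi_c$, and so
\[
 \|\mu_m\|_a^2=\sum_ca(\chi_c\mu_m,\mu_m)\lesssim\sum_c\mathcal N_c(\mu_m)^2.\qedhere
\]
\end{proof}

\subsection{The smoothing property}

We will use the following estimate several times. Let $1\le N\le p$ and $0<s\le2$. Suppose that $\|f\|\le1$ and $\dist(f,Z^M)\le(N/M)^s$ for $N\le M\le p$. Splitting $f$ along the projections $\Lambda^N,\Lambda^{2N},\Lambda^{4N},\dots,\Lambda^p$ gives
\begin{equation}\label{EQ:pairing}
 |(f,q)|\lp(N/p)^s\|q\|+\max_{N\le M\le p}(N/M)^s\|\Lambda^Mq\| .
\end{equation}
For $s\le\sigma$, the right-hand side is at most $(N/p)^s\osc q$.

\begin{lemma}\label{LEM:projections}
For $q\in L^2(\Omega)^d$ and $\mu\in M_\ell$,
\[
 \osc{\Hz_cq}\lp\osc q,\qquad\osc{GP_c\mu-\Hz_cG\mu}\lp\|\mu\|_a,\qquad\osc{P_c\mu}\lp\osc\mu .
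\]
\end{lemma}

\begin{proof}
The $L^2$ parts of these bounds are clear. Let $z\in Z^N$ with $\|z\|=1$, and write $\Hz_cz=\nabla\phi$ with $\phi\in V_c$. Then $(\Hz_cq,z)=(q,\nabla\phi)$, and the first bound follows from \eqref{EQ:doublingZ} and \eqref{EQ:pairing}.

By \eqref{EQ:doublingZ}, $\E_\ell(\phi)\lp(N/p)^\sigma$. Put $\eta=P_c\mu$. Then $J\eta\in V_c$ and $\Pi\phi\in M_{\ell,c}$. Therefore
\[
 (G\eta,z)=(\nabla J\eta,\nabla\phi),\qquad a(\eta,\Pi\phi)=a(\mu,\Pi\phi),\qquad(G\mu,\nabla\phi)=(\Hz_cG\mu,z).
\]
By \eqref{EQ:consistency}, these three numbers differ by $\lp(N/p)^\sigma\|\mu\|_a$. This is the second bound.

The first two bounds give $\osc{G\eta}\lp\osc\mu$. Since $\eta$ vanishes on a face of each coarse cell, $\|\overline\eta\|_\partial\lesssim\|\Lambda^0G\eta\|\le p^{-\sigma}\osc{G\eta}$. The third bound follows.
\end{proof}

\begin{lemma}\label{LEM:poincare}
If $\mu\in M_\ell$ is $a$-orthogonal to $\mathring M_\ell$, then
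\[
 \tn\mu\lp p^{-1/2}\|\mu\|_a+\max_{1\le N\le p}N^{-1/2}\|\Lambda^NG\mu\|+\|\overline\mu\|_\partial .
\]
\end{lemma}

\begin{proof}
Scale to $h=1$ and fix $s<\frac12$. For a coarse cell $T$, let $\Sigma_T$ be the union of the fine faces in $\overline T$. Let $\kappa_T$ be the mean of $\mu$ over $\Sigma_T$, and set $R^2=\sum_T\|\mu-\kappa_T\|^2_{\Sigma_T}$. The functional $v\mapsto(\mu-\kappa_T,v)_{\Sigma_T}$ vanishes on constants and is bounded on $H^{1-s}(T)$. Let $\zeta\in H^1(T)$ and $\phi\in H^1_0(T)$ solve the Neumann and the Dirichlet problem with this source. Since $T$ is convex, both gradients are bounded in $H^s(T)$ by $C\|\mu-\kappa_T\|_{\Sigma_T}$.

The function $\phi$ is harmonic in each fine cell, and $f=\nabla(\zeta-\phi)$ is divergence-free in $T$. Assemble $\phi$ and $f$ over all coarse cells. By \ref{P2} and \ref{P3}, $\E_\ell(\phi)\lesssim p^{-s}R$ and $\dist(f,Z^M)\lesssim M^{-s}R$. With $v=J\mu$,
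\[
 R^2=(\nabla\phi,\nabla v)+(f,\nabla v).
\]
We have $\Pi\phi\in\mathring M_\ell$, so $a(\Pi\phi,\mu)=0$. By \eqref{EQ:consistency}, the first term is $\lp p^{-s}R\|\mu\|_a$. The second is estimated by \eqref{EQ:pairing} with $N=1$, since $\Lambda^M\nabla v=\Lambda^MG\mu$. Finally, $\sum_T\kappa_T^2\lesssim R^2+\|\overline\mu\|_\partial^2$. As $s<\frac12$ was arbitrary, the lemma follows.
\end{proof}

\begin{theorem}[Smoothing property]\label{TH:smoothing}
Let $K$ be the error operator of $n$ sweeps, and let $\gamma$ be as in Theorem~\ref{TH:main}. Then $K\mathring M_\ell=\{0\}$, and
\[
 \|K\mu\|_a+\|K\mu\|_\partial\lp p^{-\gamma/2}\osc\mu\qquad\forall\mu\in M_\ell .
\]
\end{theorem}

\begin{proof}
Let $\xi\in\mathring M_\ell$ be supported in one coarse cell. Then $P_c\xi=\xi$ if this cell has a vertex of color $c$, and $P_c\xi=0$ otherwise. So $K$ annihilates $\mathring M_\ell$, and every $P_c$ preserves the $a$-orthogonal complement of $\mathring M_\ell$. By \eqref{EQ:coarse_moments}, projecting $\mu$ onto this complement changes neither $\Lambda^NG\mu$ nor $\overline\mu$. We may thus assume that $\mu$ lies in the complement and that $\osc\mu=1$.

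Every intermediate iterate $\eta$ then satisfies the hypothesis of Lemma~\ref{LEM:poincare}. By Lemma~\ref{LEM:projections}, it also satisfies $\osc\eta\lp1$. As $\sigma\ge\frac12$, we get $\tn\eta\lp p^{-1/2}$. Lemma~\ref{LEM:sweep} now proves the claim for $n=1$.

Next, let $\eta_0$ be the iterate after some number of complete sweeps, and let $\eta_1,\eta_2,\dots$ be the following ones. Let $v_0=J\eta_0$, and let $v_i$ be the corresponding iterates of the continuous sweeps. The field $G\eta_0-\nabla v_0$ is orthogonal to $Z^p$. If step $i$ relaxes the color $c$, then
\[
 G\eta_i-\nabla v_i=(1-\Hz_c)(G\eta_{i-1}-\nabla v_{i-1})-(GP_c-\Hz_cG)\eta_{i-1}.
\]
By Lemma~\ref{LEM:projections}, $\osc{G\eta_i-\nabla v_i}\lp\|\eta_0\|_a$ for all $i\le3m$. In particular, $\osc{\nabla v_0}\lp1$. The adjoint of two continuous sweeps again consists of two continuous sweeps. By duality, Lemma~\ref{LEM:continuous} and \eqref{EQ:pairing} give $\|\nabla v_i\|\le\|\nabla v_{2m}\|\lp p^{-\sigma}$ for $i\ge2m$. Hence
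\[
 \|\Lambda^NG\eta_i\|+\|\overline{\eta_i}\|_\partial\lp p^{-\sigma}+(N/p)^\sigma\|\eta_0\|_a\qquad\text{for }2m\le i\le3m .
\]
Apply Lemmas~\ref{LEM:poincare} and~\ref{LEM:sweep} to the third sweep:
\[
 \|\eta_{3m}\|_a+\|\eta_{3m}\|_\partial\lp p^{-\sigma}+p^{-1/2}\|\eta_0\|_a .
\]
By induction, $3k-2$ sweeps give the bound $p^{-\min\{k/2,\sigma\}}$. Further relaxations do not increase $\|\cdot\|_a$. By Lemma~\ref{LEM:J}, each increases $\|\cdot\|_\partial$ by at most $C\|\cdot\|_a$. Taking $k=\lceil n/3\rceil$ completes the proof.
\end{proof}

\subsection{Energy defects and proof of Theorem~\ref{TH:main}}

Let $r\in M_\ell'$ vanish on $\mathring M_\ell$. Its \emph{potential} is the function $u\in H^1_0(\Omega)$ with $(\nabla u,\nabla v)=r(\Pi_\ell v)$ for all $v\in H^1_0(\Omega)$. Define a quadratic form and a norm by
\[
 \mathfrak d_\ell(r):=\|r\|^2_{*,\ell}-\|I_\ell'r\|^2_{*,\ell-1},\qquad
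 \mathfrak e_\ell(r):=\E_{\ell-1}(u)+\sup_{\mu\ne0}\frac{|r(\mu)|}{\osc\mu}.
\]

\begin{lemma}\label{LEM:defect}
If \eqref{EQ:IA} holds, then $|\mathfrak d_\ell(r)|\lp\mathfrak e_\ell(r)^2$. This does not require \eqref{EQ:R}.
\end{lemma}

\begin{proof}
Put $\rho_\ell=r$ and $\rho_{\ell-1}=I_\ell'r$, and let $k\in\{\ell-1,\ell\}$. By \eqref{EQ:IA} and \eqref{EQ:consistency}, both $\rho_k(\Pi_kv)$ and $a_k(\Pi_ku,\Pi_kv)$ differ from $(\nabla u,\nabla v)$ by $\lp\mathfrak e_\ell(r)\E_{\ell-1}(v)$. Consider the identity
\[
 \|\rho_k\|_{*,k}^2=2\rho_k(\Pi_ku)-\|\Pi_ku\|^2_{a_k}+\|\rho_k-A_k\Pi_ku\|^2_{*,k}.
\]
The choice $v=u$ shows that the first two terms on the right add up to $\|\nabla u\|^2$, with an error $\lp\mathfrak e_\ell(r)^2$. The choice $v=J\eta$, $\eta\in M_k$, shows that the last term is $\lp\mathfrak e_\ell(r)^2$. Subtract the results for the two values of $k$.
\end{proof}

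\begin{proof}[Proof of Theorem~\ref{TH:main}]
\emph{Step 1: an energy identity.} Start with $r_L=r$. On level $\ell\ge1$, let $x_\ell$ be the result of pre-smoothing for $r_\ell$. Set $\tilde r_\ell=r_\ell-A_\ell x_\ell$ and $r_{\ell-1}=I_\ell'\tilde r_\ell$. Let $K_\ell$ be the error operator of post-smoothing. Its $a_\ell$-adjoint $K_\ell^*$ is that of pre-smoothing. Hence $\tilde r_\ell(\mu)=r_\ell(K_\ell\mu)$, and $\tilde r_\ell$ vanishes on $\mathring M_\ell$. Put
\[
 D_0=\|r_0\|_{*,0},\qquad D_\ell^2=\|r_\ell\|_{*,\ell}^2-\|\tilde r_\ell\|_{*,\ell}^2\quad(\ell\ge1).
\]
From $1-B_\ell A_\ell=K_\ell(1-I_\ell B_{\ell-1}I_\ell'A_\ell)K_\ell^*$ we obtain $r_\ell(B_\ell r_\ell)=D_\ell^2+r_{\ell-1}(B_{\ell-1}r_{\ell-1})$. Consequently,
\[
 r(B_Lr)=\sum_{\ell=0}^LD_\ell^2,\qquad r(A_L^{-1}r)-r(B_Lr)=\sum_{\ell=1}^L\mathfrak d_\ell(\tilde r_\ell).
\]
By Lemma~\ref{LEM:defect}, it suffices to prove
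\begin{equation}\label{EQ:goal}
 \sum_{\ell=1}^L\mathfrak e_\ell(\tilde r_\ell)^2\lp p^{-\gamma}\sum_{\ell=0}^LD_\ell^2 .
\end{equation}

\emph{Step 2: one level.} For $\ell\ge1$, $D_\ell^2$ is the sum of the squared energy norms of all pre-smoothing corrections. Lemma~\ref{LEM:J} therefore gives $\|x_\ell\|_\partial\lesssim D_\ell$. After the color $c$ has been relaxed, the residual vanishes on $M_{\ell,c}$. Thus $|r_\ell(\chi_c\mu)|\lesssim D_\ell\|\chi_c\mu\|_{a_\ell}$. Summing over $c$, and then using Theorem~\ref{TH:smoothing}, we get
\begin{equation}\label{EQ:residual}
 |r_\ell(\mu)|\lesssim D_\ell\bigl(\|\mu\|_{a_\ell}+\|\mu\|_\partial\bigr),\qquad|\tilde r_\ell(\mu)|\lp p^{-\gamma/2}D_\ell\osc\mu .
\end{equation}
This bounds the second part of $\mathfrak e_\ell(\tilde r_\ell)$.

\emph{Step 3: duality.} Let $u$ be the potential of $\tilde r_\ell$. Choose $q\perp Z^{p-1}_{\ell-1}$ with $\|q\|=1$ and $\E_{\ell-1}(u)=(\nabla u,q)$. Write $\Hz_\Omega q=\nabla v$, so that $\E_{\ell-1}(u)=\tilde r_\ell(\Pi_\ell v)$. For every field $z$,
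\[
 |(\nabla v,z)|=|(q,\Hz_\Omega z)|\le\dist(\Hz_\Omega z,Z^{p-1}_{\ell-1}).
\]
By \eqref{EQ:doublingZ}, $\osc{\nabla v}\lp1$. In particular, $\|\Lambda_j^0\nabla v\|\lp p^{-\sigma}$ for $j<\ell$. For $z\in Z_j^0$ we may instead approximate $\Hz_\Omega z$ by constants on $\mesh_{\ell-1}$ and use \eqref{EQ:broken_reg} on $\mesh_j$. This gives $\|\Lambda_j^0\nabla v\|\lesssim(h_\ell/h_j)^\alpha$. A geometric mean of the two bounds yields, for $0<\eps<1$,
\begin{equation}\label{EQ:decay}
 \|\Lambda_j^0\nabla v\|\le C_\eps\,p^{-\sigma+3\eps}(h_\ell/h_j)^{\alpha\eps}\qquad(j<\ell).
\end{equation}
Put $\phi_0=L_0v$ and $\phi_j=L_jv-L_{j-1}v$, so that $v=(v-L_{\ell-1}v)+\sum_{j<\ell}\phi_j$. By \eqref{EQ:linear}, $\osc{\Pi_\ell(v-L_{\ell-1}v)}\lp1$. By \eqref{EQ:residual}, this part of $v$ contributes $\lp p^{-\gamma/2}D_\ell$ to $\E_{\ell-1}(u)$.

\emph{Step 4: the piecewise linear parts.} For $k>j$ we have $\E_{k-1}(\phi_j)=0$. So \eqref{EQ:IA} gives $\tilde r_k(\Pi_k\phi_j)=r_{k-1}(\Pi_{k-1}\phi_j)$. Therefore
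\[
 \tilde r_\ell(\Pi_\ell\phi_j)=r_j(\Pi_j\phi_j)+\sum_{j<k<\ell}a_k(x_k,\Pi_k\phi_j).
\]
The first term is $\lesssim D_j\|\Lambda_j^0\nabla v\|$. This follows from \eqref{EQ:linear}, together with \eqref{EQ:residual} if $j\ge1$ and with the definition of $D_0$ if $j=0$. For the other terms, \eqref{EQ:consistency} and \eqref{EQ:coarse_moments} give
\[
 |a_k(x_k,\Pi_k\phi_j)|=\Bigl|\sum_{T\in\mesh_j}(x_k,\nabla\phi_j\cdot\nu)_{\partial T}\Bigr|\lesssim(h_k/h_j)^{1/2}D_k\|\nabla\phi_j\| .
\]
Recall that $\gamma/2\le\sigma$. With \eqref{EQ:linear} and \eqref{EQ:decay}, we arrive at
\[
 \mathfrak e_\ell(\tilde r_\ell)\le C_\eps\,p^{-\gamma/2+3\eps}\Bigl(D_\ell+\sum_{j<\ell}c_2^{\alpha\eps(\ell-j)}\sum_{k\ge j}c_2^{(k-j)/2}D_k\Bigr).
\]
Both sums are convolutions with summable sequences, so Young's inequality gives \eqref{EQ:goal}.

For the last assertion, note that $B_LA_L$ is $a_L$-symmetric and that its spectrum lies in $[(1+\delta)^{-1},(1-\delta)^{-1}]$.
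\end{proof}

% ======================================================================
\section{Verification of the assumptions for the hybrid methods}\label{SEC:verification}
% ======================================================================

\begin{lemma}\label{LEM:bubble}
Assume \eqref{EQ:HM1}. Let $v\in H^1(T)$ and $\mu=\Pi v$. There is $v^\flat\in v+H^1_0(T)$ with
\[
 v^\flat-\U_T\mu\perp\Pol_{p-1},\qquad\nabla v^\flat+\Q_T\mu\perp\Pol_p^d,\qquad\|\nabla(v^\flat-v)\|_T\lesssim\|\nabla v+\Q_T\mu\|_T .
\]
\end{lemma}

\begin{proof}
By \eqref{EQ:HM1}, $(\U_T\mu-v,\Div\tau)_T=(\nabla v+\Q_T\mu,\tau)_T$ for all $\tau\in\Pol_p^d$. By \ref{P2},
\[
 |(\U_T\mu-v,\rho)_T|\lesssim\|\nabla v+\Q_T\mu\|_T\|\rho\|_{H^{-1}(T)}\qquad\forall\rho\in\Pol_{p-1}.
\]
The Hahn--Banach theorem provides $v^\flat-v\in H^1_0(T)$ with these moments and the stated bound. The second orthogonality follows by integration by parts.
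\end{proof}

\begin{proposition}
The methods of Remark~\ref{REM:methods} satisfy \eqref{EQ:HM1} and \eqref{EQ:HM2}. For RT-H and BDM-H, $t_T=0$.
\end{proposition}

\begin{proof}
Property \eqref{EQ:HM1} holds because $W_T\supset\Pol_p^d$. For RT-H and BDM-H, the minimization over $w$ gives $\Div\Q_T\mu=0$. Hence $\Q_T\mu=-G\mu$ and $t_T=0$.

For LDG-H and HHO, let $\mu=\Pi v$. Let $y=v^\flat$ be the function given by Lemma~\ref{LEM:bubble} for the BDM-H solver. Then $\Pi y=\mu$, $q(\pi_T^py,\mu)=-G\mu$ and $\|\nabla(y-v)\|_T\lesssim\E_T(v)$. By minimality, $t_T(\mu,\mu)\le\underline s(\pi_T^py,\mu)$.

Let $e$ be the error of the mean-preserving elliptic projection of $y$, onto $\Pol_p$ for LDG-H and onto $\Pol_{p+1}$ for HHO. In the latter case the projection is $\theta(\pi_T^py,\mu)$. In both cases,
\[
 \underline s(\pi_T^py,\mu)\lesssim h^{-1}\sum_{F\subset\partial T}\|\pi_F^pe-\pi_T^pe\|_F^2 .
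\]
By \ref{P2}, $\|\nabla e\|_T\lesssim\E_T(v)$. Duality on the convex set $T$ gives $\|e\|_T\lesssim(h/p)\|\nabla e\|_T$. The multiplicative trace inequality and \ref{P3} then give $\|e\|^2_{\partial T}+\|\pi^p_Te\|^2_{\partial T}\lesssim(h/p)\E_T(v)^2$. This proves \eqref{EQ:HM2}.
\end{proof}

% ======================================================================
\section{The injection operator}\label{SEC:injection}
% ======================================================================

\begin{proposition}\label{PROP:injection}
For the methods of Remark~\ref{REM:methods}, the operator \eqref{EQ:I3} preserves the mean over every coarse face. It satisfies \eqref{EQ:IA} for every $\sigma<2$, whether or not \eqref{EQ:R} holds.
\end{proposition}

\begin{proof}
The norm $\osc\cdot$ increases with $\sigma$, so we may take $1<\sigma<2$. Let $v\in H^1_0(\Omega)$ and $\mu=\Pi_{\ell-1}v$, and construct $v^\flat$ on each coarse cell. By \eqref{EQ:HM2}, $\|\nabla(v^\flat-v)\|_T\lesssim\E_T(v)$. By Lemma~\ref{LEM:bubble}, $\theta(\U_T\mu,\mu)$ is the elliptic projection of $v^\flat$. So $e=\theta(\U_T\mu,\mu)-v^\flat$ satisfies
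\[
 \textstyle\int_Te=0,\qquad\nabla e\perp\nabla\Pol_{p+1},\qquad\|\nabla e\|_T\lesssim\E_T(v).
\]
Take $\xi=\Pi_\ell(v^\flat-v)\in\mathring M_\ell$. Then $\eta=I_\ell\mu-\Pi_\ell v-\xi$ equals $\pi_F^p\{\!\{e\}\!\}$ on each interior fine face. We estimate the three parts of $\osc\eta$.

First, apply Lemma~\ref{LEM:face} to $e$ on both sides of each interior fine face. This gives $w\in H^1_0(\Omega)$ with $\Pi_\ell w=\eta$ and $\|G_\ell\eta\|\le\|\nabla w\|\lp\E_{\ell-1}(v)$.

Second, let $F$ be the face opposite to a vertex $\va$ of a coarse cell. Test $\nabla e$ with $x-\va\in\nabla\Pol_2$ and integrate by parts. Since $\int_Te=0$, this shows $\int_Fe=0$. Hence $\overline\eta=0$, and coarse face means are preserved.

Third, let $z\in Z^N_{\ell-1}$ with $1\le N\le p$. Let $g$ be half the normal jump of $z$ on interior coarse faces, and zero on $\partial\Omega$. By \eqref{EQ:coarse_moments},
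\[
 (G_\ell\eta,z)=\sum_{T\in\mesh_{\ell-1}}(e,g)_{\partial T}.
\]
For $y\in H^1(T)$, Lemma~\ref{LEM:face} gives $(g,y)_F=(g,y_F)_F=\frac12(z,\nabla y_F)$ on each interior face of $T$. If $y$ has mean zero, it follows that $|(g,y)_{\partial T}|\lp\|z\|_{\omega_T}\|\nabla y\|_T$, where $\omega_T$ consists of $T$ and its neighbors. By \ref{P1}, there is $\tau\in\RT_N$ with constant divergence, $\tau\cdot\nu=g$, and $\|\tau\|_T\lp\|z\|_{\omega_T}$. Such a field lies in $\Pol_N^d$. By \ref{P2} and Lemma~\ref{LEM:doubling} for $V=H^1(T)$,
\[
 |(e,g)_{\partial T}|=|(\nabla e,\tau)_T|=|(\nabla e,\Hz_{H^1(T)}\tau)_T|\lp(N/p)^\sigma\E_T(v)\|z\|_{\omega_T}.
\]
Summation over $T$ gives $\|\Lambda^N_{\ell-1}G_\ell\eta\|\lp(N/p)^\sigma\E_{\ell-1}(v)$.
\end{proof}

% ======================================================================
\section{Lower bounds}\label{SEC:lower}
% ======================================================================

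In this section the meshes are fixed, and constants may depend on them unless we say otherwise.

\subsection{A re-entrant corner: proof of Theorem~\ref{TH:lower}}

We apply the cycle to the functional $g(\mu)=\int_F\mu$, which is defined on both levels. Let $u$ be its potential, so that $(\nabla u,\nabla v)=\int_Fv$ for all $v\in H^1_0(\Omega)$. Fix $\sigma\in(2\alpha_*,2)$, and use this value in $\osc\cdot$ and $\mathfrak e_1$. By Proposition~\ref{PROP:injection}, Lemma~\ref{LEM:defect} remains valid, and $I_1'g=g$.

\emph{Step 1: approximation of $u$.} The function $u$ is positive in $\Omega$ and harmonic off $F$. In polar coordinates $(\rho,\varphi)$ at the re-entrant corner, its expansion therefore begins with $\kappa\rho^{\alpha_*}\sin\alpha_*\varphi$, where $\kappa>0$. Apart from this term, $u$ is on each cell the sum of an $H^4$ function and of finitely many vertex singularities with exponents at least one, possibly with a logarithm. They sit at the corners of $\Omega$ and at the ends of $F$.

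By \cite{BS87}, a vertex singularity $\rho^\beta(\log\rho)^i\Phi(\varphi)$ with smooth $\Phi$ is approximated in $H^1(T)$ by $\Pol_N$ with error $O(N^{-2\beta}\log^iN)$. Let $e_N$ be the distance of $\nabla(\rho^{\alpha_*}\sin\alpha_*\varphi)$ from $\Pol_N(\mesh_0)^2$ on the star of the corner. The corner stars of $\mesh_0$ and $\mesh_1$ are similar. Hence
\begin{equation}\label{EQ:u_approx}
 \dist(\nabla u,\Pol_N(\mesh_k)^2)=\kappa(h_k/h_0)^{\alpha_*}e_N+o(N^{-2\alpha_*}),\qquad k=0,1,
\end{equation}
and $e_N\lesssim N^{-2\alpha_*}$. The reverse inequality follows by restriction to the rays from the corner, using the classical M\"untz distance formula
\[
 \min_{P\in\Pol_N}\int_0^1(t^{\alpha_*-1}-P(t))^2\,t\,dt=\frac1{2\alpha_*}\prod_{i=1}^{N+1}\Bigl(\frac{i-\alpha_*}{i+\alpha_*}\Bigr)^2\simeq N^{-4\alpha_*}.
\]

\emph{Step 2: the defect of $g$.} Call $z\in Z_k^p$ \emph{admissible} if $(z,\nabla v)=\int_Fv$ for all $v\in H_0^1(\Omega)$. Equivalently, $(z,G_k\mu)=g(\mu)$ on $M_k$. Since $a_k=(G_k\cdot,G_k\cdot)$, the least norm of an admissible field is $\|g\|_{*,k}$. By Pythagoras' theorem,
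\[
 \|g\|_{*,k}^2=\|\nabla u\|^2+d_k^2,\qquad d_k:=\min\{\|z-\nabla u\|: z\in Z_k^p\text{ admissible}\}.
\]
So $\mathfrak d_1(g)=d_1^2-d_0^2$. By Step~1, $d_0\ge c_0p^{-2\alpha_*}$ for large $p$, with $c_0>0$ independent of $\mesh_1$.

The broken gradient $z_0\in Z_0^0$ of the Crouzeix--Raviart solution for $g$ is admissible, so $f=\nabla u-z_0$ is divergence-free in $\Omega$. We use the degree-robust local-to-global bound of \cite[Sect.~4]{EGSV22}. It provides a globally divergence-free, piecewise $\RT_p$ field $f_p$ on $\mesh_1$ with $\|f-f_p\|\le C\dist(f,\Pol_{p-1}(\mesh_1)^2)$, where $C$ depends only on shape regularity. The field $z_0+f_p$ is admissible. By \eqref{EQ:u_approx},
\[
 d_1\le C'(h_1/h_0)^{\alpha_*}p^{-2\alpha_*}+o(p^{-2\alpha_*}),
\]
with $C'$ independent of $\mesh_1$. Choose the number of refinements so that $C'(h_1/h_0)^{\alpha_*}<c_0/2$. Then, for large $p$,
\begin{equation}\label{EQ:gap}
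 \mathfrak d_1(g)\le-\tfrac34c_0^2\,p^{-4\alpha_*}.
\end{equation}
Since $|g(\mu)|\lesssim\|\overline\mu\|_\partial\le p^{-\sigma}\osc\mu$, Step~1 and \ref{P2} also give $\mathfrak e_1(g)\lesssim p^{-2\alpha_*}$.

\emph{Step 3: the effect of smoothing.} Let $x_i\in M_1$, $0\le i\le nm$, be the pre-smoothing iterates for $g$. Define continuous iterates by $y_0=0$ and $y_i=y_{i-1}+\Rz_c(u-y_{i-1})$, where $c$ is the color of step $i$. Equivalently,
\[
 \nabla y_i=\nabla y_{i-1}+\Hz_c(z_0-\nabla y_{i-1}).
\]
A star receives a nonzero correction only if its center is an end of $F$, or if it shares a cell with a star corrected earlier. By the assumption on $F$, the star of the re-entrant corner is never corrected. All other stars are convex, so \eqref{EQ:invariance} holds on them for every value of $\sigma$ in $(1,2)$. The $y_i$ are harmonic in each coarse cell. It follows that
\begin{equation}\label{EQ:y_smooth}
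 \dist(\nabla y_i,Z_0^M)\lesssim M^{-\sigma}\qquad(M\ge1).
\end{equation}

Put $\xi_i=x_i-\Pi_1y_i$. For $\eta\in M_{1,c}$ we have $a_1(x_i,\eta)=g(\eta)=(\nabla y_i,\nabla J\eta)$. By \eqref{EQ:consistency} and \eqref{EQ:y_smooth}, $\|P_c\xi_i\|_{a_1}\lp p^{-\sigma}$. Moreover, $(1-P_c)\xi_i=(1-P_c)\xi_{i-1}$. By induction, the final iterates $x$ and $y$ satisfy $\|G_1x-\nabla y\|\lp p^{-\sigma}$.

The functional $A_1x=g-\tilde r_1$ vanishes on $\mathring M_1$. Its potential has the gradient $\Hz_\Omega G_1x$, which differs from $\nabla y$ by $\lp p^{-\sigma}$. By \eqref{EQ:y_smooth} and \eqref{EQ:pairing}, $|a_1(x,\mu)|=|(G_1x,G_1\mu)|\lp p^{-\sigma}\osc\mu$. Hence $\mathfrak e_1(A_1x)\lp p^{-\sigma}$.

\emph{Step 4: conclusion.} By polarization and scaling, Lemma~\ref{LEM:defect} bounds the symmetric bilinear form of $\mathfrak d_1$ by the product of the norms $\mathfrak e_1$ of its arguments. The energy identity from the proof of Theorem~\ref{TH:main} gives
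\[
 g(A_1^{-1}g)-g(B_1g)=\mathfrak d_1(g-A_1x)=\mathfrak d_1(g)+O(p^{-2\alpha_*-\sigma+\eps}).
\]
Since $\sigma>2\alpha_*$, the error term is $o(p^{-4\alpha_*})$ for small $\eps$. As $g(A_1^{-1}g)$ is bounded, \eqref{EQ:gap} proves the lower bound. The last assertion of the theorem follows from Theorem~\ref{TH:main}, because \eqref{EQ:R} holds for all $\alpha\in(\frac12,\alpha_*)$ by Remark~\ref{REM:R}.\qed

\subsection{Coarse spaces of fixed degree}

A cycle with a local smoother and a coarse space of fixed degree is the sum of a local operator and an operator whose rank is bounded in $p$. For such cycles there is no decay.

\begin{proposition}\label{PROP:rank}
Assume \eqref{EQ:HM1} and \eqref{EQ:HM2}. Fix a mesh $\mesh_\ell$, a cell $T$, and a face $F$ whose closure lies in $\Omega$. For each $p$, let $B=B'+B''\colon M_\ell'\to M_\ell$ be linear. Suppose that the rank of $B''$ is bounded in $p$, and that $B'$ maps functionals supported on $F$ to functions vanishing on $\partial T$. Then $\liminf_{p\to\infty}\|1-BA_\ell\|_{a_\ell}>0$.
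\end{proposition}

\begin{proof}
Fix a space of polynomials on $F$ whose dimension is finite and exceeds the bound on the rank. For each large $p$, it contains some $g$ with $\|g\|_F=1$ and $B''g=0$, where $g$ acts as the functional $(g,\cdot)_F$. For $\mu=A_\ell^{-1}g$ we then have $\|(1-BA_\ell)\mu\|_{a_\ell}\ge\|G_\ell\mu\|_T$.

Let $u_g\in H^1_0(\Omega)$ solve the Poisson problem with the source $(g,\cdot)_F$. By \eqref{EQ:consistency} and Lemma~\ref{LEM:J}, $\|G_\ell\mu-\nabla u_g\|\lp\E_\ell(u_g)\lesssim p^{-1/4}$. The function $u_g$ is nonzero, and it is harmonic in the connected set $\Omega\setminus\overline F$. So $\nabla u_g$ does not vanish identically on $T$. By compactness, $\|\nabla u_g\|_T$ is bounded below uniformly in $g$. Since $\|\mu\|_{a_\ell}$ is bounded above, the claim follows.
\end{proof}

\subsection{Conclusions}
In the setting of this paper, keeping the degree on the coarse levels makes the contraction number decay in $p$. A local smoother with a coarse space of fixed degree cannot achieve this. Ten sweeps reach the exponent $4\alpha$ up to an arbitrarily small loss, and re-entrant corners rule out a better exponent in general. We do not know whether the exponent $\lceil n/3\rceil$ for few sweeps is sharp. It also remains open whether the results hold for the classical HHO method with flux space $\nabla\Pol_{p+1}$.

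\end{document}
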